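# Contention resolution over the integer hull for hypergraph matching and $k$-column sparse packing

Claude

*Autonomous unpublished manuscript*

## Abstract

Contention resolution schemes are usually designed for LP relaxations, where the integrality gap limits their balancedness. We study how much can be gained when the point to be rounded lies in the integer hull, so that this limit disappears.

For matchings in hypergraphs of rank $k$, we show that as $k\to\infty$ the reciprocal of the optimal worst-case balancedness lies between $k-O(k^{0.86})$ and $k-\Omega(\sqrt k)$. Thus, the integer hull improves on the projective plane barrier $k-1+\frac1k$ by a polynomial amount, but it does not change the leading term. Our scheme requires $k\ge10^4$ and is not claimed to be monotone. It already works for a semidefinite relaxation of polynomial size.

For $k$-column sparse packing integer programs, we show that the optimal worst-case balancedness over the integer hull is $\frac1{2k+o(k)}$. Consequently, for both problems, the known LP-based schemes are asymptotically optimal among all schemes for all relaxations.

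## 1 Introduction

### 1.1 Contention resolution schemes and correlation gap

Let $\mathcal F\subseteq2^E$ be a down-closed family on a finite ground set. Its *integer hull* is $\mathrm{conv}\{\chi^S\mid S\in\mathcal F\}$. For $x\in[0,1]^E$, let $R(x)$ contain each $e\in E$ independently with probability $x_e$. The rounding framework of Chekuri, Vondrák, and Zenklusen [7] samples $R(x)$ and then discards elements until the set is feasible.

**Definition 1.1 (CRS).** A *$c$-balanced contention resolution scheme* for $P\subseteq[0,1]^E$ maps every $x\in P$ and $A\subseteq E$ to a random feasible subset of $A$. For $A=R(x)$, every element $e$ must be returned with probability at least $cx_e$.

**Definition 1.2 (Correlation gap).** Let $\nu_w(A)$ be the maximum weight of a feasible subset of $A$. The *correlation gap* of $P$ is
$$\mathrm{CG}(P):=\inf\left\{\frac{\mathbb E[\nu_w(R(x))]}{w^\top x}\;\middle|\; x\in P,\ w\ge0,\ w^\top x>0\right\}.$$

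**Theorem** ([7], Theorem 4.6). *The set $P$ admits a $c$-balanced CRS, not necessarily monotone, if and only if $c\le\mathrm{CG}(P)$.*

This holds for any set $P$, since the duality is applied to each $x$ separately. Indeed, the achievable vectors of selection probabilities form a down-closed polytope, and the maximum of $w$ over this polytope is $\mathbb E[\nu_w(R(x))]$.

Every convex relaxation of $\mathcal F$ contains the integer hull. Therefore, the correlation gap of the integer hull is the best balancedness that any choice of relaxation can offer.

### 1.2 Hypergraph matching problem

Let $H=(V,E)$ be a hypergraph of rank at most $k$, i.e., $1\le|e|\le k$ for every $e\in E$. Let $P_I(H)$ be the integer hull of its matchings, and let
$$P(H):=\{x\in\mathbb R^E_{\ge0}\mid x(\delta(v))\le1\ \ \forall v\in V\}.$$

Brubach et al. [5] give a $\frac{1-e^{-k}}k$-balanced scheme for $P(H)$, and Sergeev [15] gives a monotone one. Ma, MacRury, and Zhang [12] show that this balancedness can be slightly improved. MacRury, Nuti, and Vondrák [13] extend the bound $\frac{1-e^{-k}}k$ to $k$-matchoids, which include intersections of $k$ matroids.

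Little room is left for schemes of this kind. If $k-1$ is a prime power, a projective plane limits the balancedness for $P(H)$ to $1/(k-1+\frac1k)$. For such $k$, Chan and Lau [6] show that an integrality gap of $k-2$ survives many rounds of the Sherali–Adams hierarchy.

The conclusion of [15] raises the question of whether further information about the matching polytope leads to better schemes. One might expect a constant-factor gain, since clique constraints already reduce the unweighted integrality gap to $\frac{k+1}2$ [6].

The standard hard instances do not answer this question. The fractional point on the projective plane is far from $P_I(H)$. The uniform point on an affine plane does lie in $P_I(H)$, and it is used in [12] for a model with correlated arrivals. Under independent sampling, however, one of its parallel classes typically retains $\Theta(\log k/\log\log k)$ lines.

Better instances come from the following structure.

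**Definition 1.3.** An *$(s,T)$-system* is a hypergraph whose hyperedges are partitioned into $T$ matchings of size $s$, such that any two hyperedges from different matchings intersect.

The least $k$ for which a $k$-partite $(s,T)$-system exists is the product dimension $Q(s,T)$ of $T$ disjoint cliques of size $s$, studied in [1, 14, 8]. For prime $s$, the standard bound $Q(s,s^3)\le3s$ [1] gives instances with $\mathrm{CG}(P_I(H))\le\frac{3+o(1)}k$. Fotakis, Platanos, and Tolias [8] prove that $Q(s,s^s)=s^{1+o(1)}$. These estimates do not determine the leading constant of the correlation gap.

### 1.3 $k$-column sparse packing integer problem

An instance of $k$-CS-PIP is given by a matrix $a\in[0,1]^{m\times n}$ with at most $k$ non-zero entries in each column. A set $S\subseteq[n]$ is feasible if $a\chi^S\le1_m$. We denote the integer hull by $P_I(a)$.

Bansal et al. [3] introduce a strengthened LP relaxation and show that its integrality gap is at least $2k-1$. Brubach et al. [5] give a $\frac1{2k+o(k)}$-balanced scheme for it, and [15] gives a $\frac1{4k+o(k)}$-balanced scheme for the natural LP. The gap example of [3] consists of pairwise conflicting items, so a single clique constraint removes it.

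### 1.4 Our results

We use a weakening of one round of the semidefinite operator of Lovász and Schrijver [11].

**Definition 1.4.** Let $P_+(H)$ be the set of $x\in P(H)$ for which there exists a symmetric matrix $Y\in\mathbb R_{\ge0}^{E\times E}$ such that
$$Y-xx^\top\succeq0,\qquad Y_{ff}=x_f,\qquad \sum_{g\in\delta(v)}Y_{fg}\le x_f\qquad\forall f\in E,\ v\in V.$$

Taking $Y=\mathbb E[\chi^M(\chi^M)^\top]$ for a random matching $M$ shows that $P_I(H)\subseteq P_+(H)\subseteq P(H)$.

In Section 2, we prove that for all sufficiently large $k$,
$$k-O(k^{0.86})\ \le\ \sup_H\frac1{\mathrm{CG}(P_I(H))}\ \le\ \sup_H\frac1{\mathrm{CG}(P_+(H))}\ \le\ k-10^{-4}\sqrt k,$$
where $H$ ranges over hypergraphs of rank at most $k$.

The last inequality (Theorem 2.1) answers the question of [15] affirmatively for large $k$. As far as we know, no balancedness of the form $\frac1{k-\omega(1)}$ was previously known, even for the integer hull. The first inequality (Theorem 2.2) shows that the gain is confined to a lower-order term. It holds for $k$-partite hypergraphs, so it also determines the leading term for intersections of $k$ matroids.

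In Section 3, we prove that the worst-case correlation gap of the integer hull of $k$-CS-PIP is $\frac1{2k+o(k)}$ (Theorem 3.1). Thus, the factor $2$ between the two problems remains after all valid inequalities have been added.

The systems used in both hardness results are constructed in Appendix A.

### 1.5 Notation

- We write $[n]:=\{1,\dots,n\}$, $z_+:=\max\{z,0\}$, and $x(U):=\sum_{e\in U}x_e$.
- The set of hyperedges containing a vertex $v$ is $\delta(v)$.
- The set of hyperedges intersecting $e$, including $e$ itself, is $N(e)$. We write $N(Z):=\bigcup_{e\in Z}N(e)$. Note that $x(N(e))\le k$ for every $x\in P(H)$.

## 2 Hypergraph matching problem

### 2.1 Contention resolution scheme for the semidefinite relaxation

In this section, we split the sample into two halves. The first half produces a matching with the known guarantee, and the second half is used to improve it by local exchanges.

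Exchanges that insert one hyperedge underlie the arguments of Guruganesh and Lee [9] and of [15]. We also insert two hyperedges at once, as in local search for set packing [10, 4]. The main task is to show that the sample contains enough disjoint pairs, and this is where the semidefinite constraint is used.

**Theorem 2.1.** *Let $k\ge10^4$ and let $H$ have rank at most $k$. Then $P_+(H)$, and hence $P_I(H)$, admits a $\frac1{k-10^{-4}\sqrt k}$-balanced CRS.*

We first set up the notation for the proof. Fix $x\in P_+(H)$ with a matrix $Y$ as in Definition 1.4, and fix a weight vector $w$. Deleting the hyperedges with $x_ew_e=0$, we may assume that $x$ and $w$ are strictly positive. Let
$$W:=w^\top x,\qquad\Delta:=\frac{\sqrt k}{10},\qquad\kappa:=\frac{1-\exp(-k/2)}k.$$

Let $R_1$ and $R_2$ be independent copies of $R(x/2)$. Since $1-(1-x_e/2)^2\le x_e$, we can couple them with $R(x)$ so that $R_1\cup R_2\subseteq R(x)$.

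By Theorem 3.2 of [15], for $b\in(0,1]$ and $x\in P(H)$, one can select a matching in $R(bx)$ that contains each $e$ with probability at least $x_e(1-\exp(-bk))/k$. We apply this with $b=\frac12$ and then delete hyperedges independently to make the bounds tight. This gives a random matching $S\subseteq R_1$, independent of $R_2$, with
$$\Pr[e\in S]=\kappa x_e\qquad\forall e\in E.\tag{1}$$

For every realization of $S$, define
$$B_e:=S\cap N(e),\qquad\sigma_e:=w(B_e)-w_e,\qquad\Phi:=\sum_{e\in E}x_e(-\sigma_e)_+,$$
$$U_f:=\left\{e\in N(f)\;\middle|\; w_e\le\tfrac54w_f,\ \ \sigma_e\le\tfrac14w_f\right\}\qquad\forall f\in S.$$
The sets $U_f$ are pairwise disjoint. Indeed, $e\in U_f$ implies that $f\in B_e$ and $w_f\ge\frac23w(B_e)$, which can hold for only one $f$.

**Definition 2.1.** An *exchange* is a matching $Z$ consisting of one or two hyperedges. Its *gain* is $\mathrm{gain}(Z):=w(Z)-w(S\cap N(Z))$. A *plan* is a vector $\pi\ge0$, supported on exchanges of one common cardinality and of non-negative gain, such that
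$$\pi_Z\le\prod_{e\in Z}x_e\quad\forall Z,\qquad\qquad\sum_{Z\ni e}\pi_Z\le\frac{x_e}k\quad\forall e\in E.\tag{2}$$
The *value* of the plan is $\sum_Z\pi_Z\,\mathrm{gain}(Z)$.

*Proof of Theorem 2.1.* We use Lemmas 2.1, 2.2, and 2.4, which are proved below. We claim that one can choose a plan for each realization of $S$ so that the expected value of the plan is at least $\frac{\Delta W}{40k^2}$. There are two cases.

1. Suppose that $\mathbb E[\Phi]\ge\frac{\Delta W}{40k}$. Set $\pi_{\{e\}}:=x_e/k$ for every $e$ with $\sigma_e<0$. This is a plan of value $\Phi/k$, which proves the claim.

2. Suppose that $\mathbb E[\Phi]<\frac{\Delta W}{40k}$. Call $f\in S$ *good* if $x(U_f)\ge k-\Delta$. By Lemma 2.2, the hyperedges of $S$ that are not good have expected total weight at most $10\,\mathbb E[\Phi]/\Delta\le\frac W{4k}$. Since $\mathbb E[w(S)]=\kappa W\ge\frac W{2k}$, the good ones have expected total weight at least $\frac W{4k}$.

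   If $e,g\in U_f$ are disjoint, then $f\in B_e\cap B_g$, and so
   $$\mathrm{gain}(\{e,g\})\ge w_f-\sigma_e-\sigma_g\ge\frac{w_f}2.$$
   For every good $f$, Lemma 2.4 gives a vector on the disjoint pairs in $U_f$ that satisfies (2) and has total mass at least $\frac\Delta{2k}$. Since the sets $U_f$ are disjoint, the sum of these vectors is a plan. Its expected value is at least
   $$\frac\Delta{2k}\cdot\frac12\cdot\frac W{4k}\ge\frac{\Delta W}{40k^2}.$$

By the claim and Lemma 2.1,
$$\mathbb E[\nu_w(R(x))]\ge\kappa W+\frac{\Delta W}{640k^2}\ge\frac Wk\left(1+\frac1{7000\sqrt k}\right)\ge\frac W{k-10^{-4}\sqrt k},$$
where the last two inequalities use $k\ge10^4$. This bounds the correlation gap of $P_+(H)$, and the theorem follows from the duality stated in Section 1.1. $\square$

**Lemma 2.1 (Executing a plan).** *For every fixed $S$ and every plan $\pi$,*
$$\mathbb E[\nu_w(S\cup R_2)]\ge w(S)+\frac1{16}\sum_Z\pi_Z\,\mathrm{gain}(Z).$$

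*Proof.* Each exchange $Z\subseteq R_2$ is *proposed*, using an independent coin, with probability
$$\frac{\pi_Z/4}{\prod_{e\in Z}(x_e/2)},$$
which is at most $1$ by (2). Thus, the unconditional probability that $Z$ is proposed is $\pi_Z/4$. We *accept* a proposed exchange $Z$ if no other proposed exchange contains a member of $N(Z)$.

Condition on $Z$ being proposed. An exchange $Z'$ that has no hyperedge in common with $Z$ is still proposed with probability $\pi_{Z'}/4$. By (2), the expected number of such proposals containing a member of $N(Z)$ is at most
$$\frac14\sum_{g\in N(Z)}\frac{x_g}k\le\frac12.$$
An exchange $Z'\ne Z$ can share a hyperedge $e$ with $Z$ only if both are pairs. It is then proposed with conditional probability $\pi_{Z'}/(2x_e)$, and by (2) these probabilities sum to at most $\frac1k$. Hence, $Z$ is accepted with unconditional probability at least
$$\frac{\pi_Z}4\left(\frac12-\frac1k\right)\ge\frac{\pi_Z}{16}.$$

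The union $M$ of the accepted exchanges is a matching, and so is $(S\setminus N(M))\cup M$. Moreover, $w(S\cap N(M))$ is at most the sum of $w(S\cap N(Z))$ over the accepted exchanges $Z$. Therefore, the new matching has weight at least $w(S)$ plus the sum of the accepted gains. $\square$

The next lemma shows that if single exchanges gain little, then a typical set $U_f$ has almost the maximum possible mass $k$.

**Lemma 2.2.** *We have*
$$\mathbb E\Big[\sum_{f\in S}w_f\big(k-x(U_f)\big)\Big]\le10\,\mathbb E[\Phi].$$

*Proof.* Define the non-negative random variables
$$\Psi:=\sum_{e\in E}x_e(\sigma_e)_+,\qquad\Theta:=\sum_{f\in S}w_f\big(k-x(N(f))\big).$$
Changing the order of summation gives
$$\Psi-\Phi=\sum_{e\in E}x_e\,w(B_e)-W=k\,w(S)-\Theta-W.$$
Since $k\,\mathbb E[w(S)]=k\kappa W\le W$, we obtain
$$\mathbb E[\Psi+\Theta]\le\mathbb E[\Phi].\tag{3}$$

It remains to bound the sum of $w_fx_e$ over all $f\in S$ and $e\in N(f)\setminus U_f$. These pairs are of two types.

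1. Consider the pairs with $w_e>\frac54w_f$. They satisfy $w_f\le4(w_e-w_f)_+$. By (1), their expected contribution is at most
   $$\begin{aligned}4\kappa\sum_{e,f\colon e\cap f\ne\emptyset}x_ex_f(w_e-w_f)_+&=4\kappa\sum_{e,f\colon e\cap f\ne\emptyset}x_ex_f(w_f-w_e)_+\\&=4\,\mathbb E\Big[\sum_{e\in E}x_e\sum_{f\in B_e}(w_f-w_e)_+\Big]\le4\,\mathbb E[\Psi].\end{aligned}$$
   The first equality swaps the names of $e$ and $f$. The second one uses (1) again. The inequality holds since $\sum_{f\in B_e}(w_f-w_e)_+\le(w(B_e)-w_e)_+$.

2. Consider the pairs with $w_e\le\frac54w_f$ and $\sigma_e>\frac14w_f$. If $e$ occurs in such a pair, then $w_e\le5\sigma_e$, and hence $w(B_e)\le6\sigma_e$. Thus, these pairs contribute at most $6\Psi$.

The expectation in the lemma is therefore at most $\mathbb E[\Theta+10\Psi]$, and (3) completes the proof. $\square$

We now turn to the only step that uses the matrix $Y$. For $U\subseteq E$, let
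$$D(U):=\sum_{e,g\in U\colon e\cap g=\emptyset}x_ex_g,$$
where the sum is over ordered pairs. The proof counts pairs of hyperedges through pairs of vertices. A count of the same kind is used by Alon and Alweiss ([1], Proposition 4.2) for families of vectors over $\mathbb Z_s$.

**Lemma 2.3 (Disjoint pairs).** *If $U\subseteq N(f_0)$ for some $f_0\in E$ and $x(U)\ge k-2\Delta$, then $D(U)>\frac1{10}$.*

*Proof.* Let $X:=x(U)\le k$, $D:=D(U)$, and $A_{ef}:=|e\cap f|$. Suppose for a contradiction that $D\le\frac1{10}$. We repeatedly use the identity
$$A_{ef}=1+(A_{ef}-1)_+-\mathbf 1[A_{ef}=0].\tag{4}$$
The degree constraints give $\sum_{e,f\in U}x_ex_fA_{ef}\le kX$. Hence, by (4),
$$\sum_{e,f\in U}x_ex_f(A_{ef}-1)_+\le X(k-X)+D\le2\Delta k+D.\tag{5}$$

For $e,f\in U$, define
$$m_f:=\frac1{x_f}\sum_{g\in U}Y_{fg},\qquad d_{ef}:=\frac1{x_f}\sum_{g\in U\colon g\cap e=\emptyset}Y_{fg}.$$
Every member of $U$ contains a vertex of $f_0$, so Definition 1.4 gives $m_f\le k$. By the symmetry of $Y$, it follows that
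$$\sum_{e,f\in U}x_ex_fd_{ef}=\sum_{e,g\in U\colon e\cap g=\emptyset}x_ex_gm_g\le kD.\tag{6}$$

Applying $Y-xx^\top\succeq0$ to the vector $\chi^U$ gives $\sum_{f\in U}x_fm_f\ge X^2$. Thus, $\sum_{f\in U}x_f(k-m_f)\le2\Delta X$. By Markov's inequality, the set
$$U':=\{f\in U\mid k-m_f\le4\Delta\}$$
has mass $X':=x(U')\ge X/2\ge k/2-\Delta$. We derive contradictory bounds on
$$J:=\sum_{e,f\in U'}x_ex_fA_{ef}(A_{ef}-1).$$

*Upper bound.* Let $e,f\in U'$. Summing the last constraint of Definition 1.4 over $v\in e$ gives $\sum_{g\in U}Y_{fg}A_{eg}\le kx_f$. Expand $A_{eg}$ using (4), and among the terms $Y_{fg}(A_{eg}-1)_+$ keep only the one with $g=f$. Since $Y_{ff}=x_f$, we get
$$m_f+(A_{ef}-1)_+-d_{ef}\le k.$$
Thus, $A_{ef}\le1+4\Delta+d_{ef}$, and so
$$A_{ef}(A_{ef}-1)\le(1+4\Delta)(A_{ef}-1)_++k\,d_{ef}.$$
By (5), (6), and $\Delta\ge10$,
$$J\le(1+4\Delta)(2\Delta k+D)+k^2D\le4.1\Delta\cdot2.1\Delta k+0.1k^2<0.19k^2.$$

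*Lower bound.* For vertices $u\ne v$ and a hyperedge $e$, let
$$\ell_v:=x(U'\cap\delta(v))\le1,\qquad\ell_{uv}:=x(U'\cap\delta(u)\cap\delta(v)),\qquad L_e:=\sum_{v\in e}\ell_v.$$
Double counting gives $J=\sum_{u\ne v}\ell_{uv}^2$, with the sum over ordered pairs, and
$$\Lambda:=\sum_v\ell_v^2=\sum_{e\in U'}x_eL_e=\sum_{e,f\in U'}x_ex_fA_{ef}\ge X'^2-D.$$
We have
$$\sqrt J\cdot\Lambda\ \ge\ \sum_{u\ne v}\ell_{uv}\ell_u\ell_v\ =\ \sum_{e\in U'}x_e\Big(L_e^2-\sum_{v\in e}\ell_v^2\Big)\ \ge\ \frac{\Lambda^2}{X'}-\Lambda.$$
Both inequalities use Cauchy–Schwarz, and the second one also uses $\ell_v^2\le\ell_v$. Therefore,
$$\sqrt J\ge\frac\Lambda{X'}-1\ge X'-2\ge0.49k.$$
This gives $J>0.24k^2$, which contradicts the upper bound. $\square$

**Lemma 2.4.** *Let $U\subseteq N(f_0)$ for some $f_0\in E$, and suppose that $x(U)\ge k-\Delta$. Then there exists a vector $\pi\ge0$ on the unordered pairs of disjoint hyperedges in $U$ that satisfies (2) and $\sum_Z\pi_Z\ge\frac\Delta{2k}$.*

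*Proof.* Choose $\pi\ge0$ on these pairs to maximize $\sum_Z\pi_Z$ subject to (2), and suppose that the maximum is less than $\frac\Delta{2k}$. The hyperedges whose second constraint in (2) is tight have total $x$-mass at most $2k\sum_Z\pi_Z<\Delta$. The remaining hyperedges of $U$ form a set $U_0$ with $x(U_0)\ge k-2\Delta$.

By maximality, $\pi_{\{e,g\}}=x_ex_g$ for all disjoint $e,g\in U_0$. Lemma 2.3 now gives
$$\sum_Z\pi_Z\ge\frac{D(U_0)}2>\frac1{20}\ge\frac\Delta{2k},$$
a contradiction. $\square$

### 2.2 Upper bound on the correlation gap of the integer hull

In this section, we show that the leading term in Theorem 2.1 cannot be improved by any relaxation.

**Theorem 2.2.** *For every sufficiently large $k$, there exists a $k$-partite $k$-uniform hypergraph $H$ with*
$$\frac1{\mathrm{CG}(P_I(H))}\ge k-O(k^{0.86}).$$
*For infinitely many $k$, the right-hand side can be replaced by $k-24k^{4/5}$.*

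*Proof.* Every matching in an $(s,T)$-system is contained in one of the $T$ given matchings, so Lemma 2.5 below applies.

By Corollary A.1, there is a $k$-partite $k$-uniform $(s,T)$-system with $s=k-O(k^{0.86})$ and $T\ge s^{2.24}$. For this system, $1/\mathrm{CG}(P_I(H))\ge s-s^{0.76}$, which proves the first statement.

For the second statement, apply Lemma A.1 with a prime power $q$ and $p=1$. Then $s=q^5$, $T=q^{16}$, and $q^5\le k\le q^5+23q^4$. Hence, $1/\mathrm{CG}(P_I(H))\ge q^5-1\ge k-24k^{4/5}$. $\square$

**Lemma 2.5.** *Suppose that the ground set is partitioned into feasible sets $S_1,\dots,S_T$ of size $s$, and that every feasible set is contained in one of them. Then the integer hull $P$ satisfies*
$$\frac1{\mathrm{CG}(P)}\ge s-\frac{s^3}{2T}.$$

*Proof.* Take unit weights and $x:=\frac1T\sum_i\chi^{S_i}\in P$, so that $w^\top x=s$. Let $X_i:=|R(x)\cap S_i|$. Since $j\le1+\binom j2$ for every integer $j\ge0$,
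$$\mathbb E[\nu_w(R(x))]=\mathbb E\big[\max_iX_i\big]\le1+\sum_{i\in[T]}\mathbb E\binom{X_i}2\le1+\frac{s^2}{2T}.$$
The lemma follows from $\frac1{1+z}\ge1-z$ for $z\ge0$. $\square$

**Corollary 2.1.** *For intersections of $k$ matroids, and for $k$-matchoids, the worst-case correlation gap of the integer hull is $\frac1{k+o(k)}$.*

*Proof.* Matchings in a $k$-partite hypergraph are the common independent sets of $k$ partition matroids, so Theorem 2.2 gives the upper bound. By Corollary 1.4 of [13], the natural relaxation of every $k$-matchoid has a $\frac{1-e^{-k}}k$-balanced scheme, which gives the lower bound. $\square$

*Remark.* The point $x$ in Lemma 2.5 is an average of optimal integral solutions. The entire loss in these examples is caused by independent sampling.

## 3 Correlation gap of the integer hull of $k$-CS-PIP

In the integrality gap example of Bansal et al. [3], the items are arranged in a cycle, and each item has a small size in the constraints that its successors fill completely. We keep this cyclic pattern, but replace every item by a group of items and every constraint by a copy of an $(s,T)$-system. This moves the fractional point into the integer hull.

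**Theorem 3.1.** *As $k\to\infty$,*
$$2k-O(k^{0.95})\le\sup_a\frac1{\mathrm{CG}(P_I(a))}\le2k+o(k),$$
*where $a$ ranges over all instances of $k$-CS-PIP.*

*Proof.* The second inequality is due to Brubach et al. [5]. A short proof is included as Lemma B.1.

For the first inequality, let $h:=\lfloor k^{0.05}\rfloor$ and $k':=\lfloor k/(h+1)\rfloor$. By Corollary A.1, there is a $k'$-uniform $(s',T)$-system with $s'=k'-O(k'^{0.86})$ and $T\ge s'^{2.24}$. Let $V$ be its vertex set, and let $e_i(1),\dots,e_i(s')$ be the hyperedges of its $i$-th matching. Set $r:=s'-h$.

The items are the triples $(i,t,j)\in[T]\times\mathbb Z_{2h+1}\times[r]$, and the constraints are the pairs $(t,v)\in\mathbb Z_{2h+1}\times V$. The item $(i,t,j)$ has

- size $1$ in the constraint $(t,v)$ for every $v\in e_i(j)$;
- size $\frac1r$ in the constraint $(t+\ell,v)$ for every $\ell\in[h]$ and $v\in e_i(r+\ell)$;
- size $0$ in all other constraints.

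Each column has $(h+1)k'\le k$ non-zero entries. Let $S_i$ be the set of items with first coordinate $i$. We verify the two assumptions of Lemma 2.5.

1. Each set $S_i$ is feasible. Consider a constraint $(t,v)$. The vertex $v$ lies in at most one hyperedge $e_i(j)$, and if it lies in none, then the load is $0$. If $j\le r$, then only the item $(i,t,j)$ of $S_i$ uses the constraint. If $j=r+\ell$, then only the $r$ items $(i,t-\ell,\cdot)$ use it, each with size $\frac1r$. In both cases, the load is $1$.

2. Any two items $(i,t,j)$ and $(i',t',j')$ with $i\ne i'$ conflict. If $t=t'$, choose $v\in e_i(j)\cap e_{i'}(j')$. The constraint $(t,v)$ then has load $2$. Otherwise, after possibly swapping the items, we have $t'=t+\ell$ for some $\ell\in[h]$. Choose $v\in e_i(r+\ell)\cap e_{i'}(j')$. The constraint $(t',v)$ then has load $1+\frac1r$.

Since $k'=\Theta(k^{0.95})$, we have $r=\frac k{h+1}(1-O(k^{-0.13}))$ and $T=\Omega(k^{2.12})$. Therefore, the common size $s:=(2h+1)r$ of the sets $S_i$ satisfies
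$$s=2k-O(k^{0.95}),\qquad\frac{s^3}{2T}=O(k^{0.88}).$$
Lemma 2.5 completes the proof. $\square$

## 4 Conclusion and outlook

For hypergraph matchings, we showed that the integer hull saves between $\Omega(k^{1/2})$ and $O(k^{0.86})$ from $k$ in the reciprocal of the correlation gap. The correct exponent remains open. In our analysis, the exponent $\frac12$ comes only from the term of order $\Delta^2k$ in Lemma 2.3. We did not optimize the constants, and the stated bound beats the projective plane barrier only for very large $k$.

The scheme of Theorem 2.1 is obtained by duality, and we do not know whether it can be made monotone. A monotone version would transfer the improvement to submodular objectives. The upper bounds on balancedness in Theorems 2.2 and 3.1 apply to all schemes, including monotone ones.

For $k$-CS-PIP, we determined the leading term. We leave open whether the integer hull also gives a polynomial saving from $2k$.

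## References

[1] N. Alon and R. Alweiss. On the product dimension of clique factors. *European J. Combin.* 86, 2020. arXiv:1905.10483.

[2] R. C. Baker, G. Harman, and J. Pintz. The difference between consecutive primes, II. *Proc. London Math. Soc.* 83, 2001.

[3] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. *Theory Comput.* 8, 2012.

[4] P. Berman. A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs. *Nordic J. Comput.* 7, 2000.

[5] B. Brubach, K. A. Sankararaman, A. Srinivasan, and P. Xu. Algorithms to approximate column-sparse packing problems. *ACM Trans. Algorithms* 16, 2019.

[6] Y. H. Chan and L. C. Lau. On linear and semidefinite programming relaxations for hypergraph matching. *Math. Program.* 135, 2012.

[7] C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.* 43, 2014.

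[8] D. Fotakis, C. Platanos, and T. Tolias. A nearly tight lower bound for matroid intersection prophet inequalities. arXiv:2609.20696.

[9] G. Guruganesh and E. Lee. Understanding the correlation gap for matchings. arXiv:1710.06339.

[10] C. A. J. Hurkens and A. Schrijver. On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems. *SIAM J. Discrete Math.* 2, 1989.

[11] L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0–1 optimization. *SIAM J. Optim.* 1, 1991.

[12] W. Ma, C. MacRury, and J. Zhang. Online contention resolution schemes for network revenue management and combinatorial auctions. arXiv:2403.05378.

[13] C. MacRury, P. Nuti, and J. Vondrák. Prophet inequalities and online contention resolution for matchoids. arXiv:2609.20939.

[14] R. R. Saxena, S. Velusamy, and S. M. Weinberg. An improved lower bound for matroid intersection prophet inequalities. arXiv:2209.05614.

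[15] I. Sergeev. On contention resolution for the hypergraph matching, knapsack, and $k$-column sparse packing problems. Master's thesis, ETH Zurich, 2020. arXiv:2404.00041.

## A Technical statements used in Sections 2.2 and 3

We need $(s,T)$-systems with $T$ much larger than $s^2$ and with rank $s+O(s^{1-\gamma})$ for an explicit $\gamma>0$. As in Proposition 1.2 of [1], we obtain them from vectors whose pairwise differences cover a group.

**Lemma A.1.** *Let $q$ be a prime power, and let $p$ be either $1$ or a prime with $p\ge q$. Then there exists a $k$-partite $k$-uniform $(pq^5,q^{16})$-system with*
$$k=p\big((q-1)(q+1)^4+16q^4\big)\le pq^5\Big(1+\frac{23}q\Big).$$

*Proof.* Let $K:=\mathbb F_q$. Fix a map $\iota\colon K\to\mathbb Z_p$ that is injective if $p>1$. For distinct $c,c'\in K$, the products $\beta(\iota(c)-\iota(c'))$ with $\beta\in\mathbb Z_p$ then cover $\mathbb Z_p$.

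*Claim.* For every $n\ge0$, there is a list of $p(q-1)(q+1)^n$ pairs of maps
$$\lambda\colon K^{2^n}\to K,\qquad\psi\colon K^{2^n}\to\mathbb Z_p\times K^n,$$
with $\lambda$ linear, that has the following property. For all distinct $c,c'\in K^{2^n}$, all $\alpha\in K\setminus\{0\}$, and all $\gamma\in\mathbb Z_p\times K^n$, some pair in the list satisfies $\lambda(c-c')=\alpha$ and $\psi(c)-\psi(c')=\gamma$.

*Proof of the claim.* For $n=0$, take $\lambda(c):=\mu c$ and $\psi(c):=\beta\iota(c)$ for all $\mu\in K\setminus\{0\}$ and $\beta\in\mathbb Z_p$.

To pass from $n$ to $n+1$, write $c=(c_0,c_1)$ with $c_0,c_1\in K^{2^n}$. Replace every pair $(\lambda,\psi)$ by the $q$ pairs
$$\lambda_t(c):=\lambda(c_1-tc_0),\qquad\psi_t(c):=\big(\psi(c_1-tc_0),\ t\lambda_t(c)\big),\qquad t\in K,$$
and the additional pair
$$\lambda_*(c):=\lambda(c_0),\qquad\psi_*(c):=\big(\psi(c_0),\ \lambda(c_1)\big).$$
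Let $u:=c-c'\ne0$. Given targets $\alpha\ne0$ and $(\gamma,\tau)$ with $\tau\in K$, set $t:=\tau/\alpha$.

1. If $u_1\ne tu_0$, apply the induction hypothesis to the distinct points $c_1-tc_0$ and $c_1'-tc_0'$ with targets $\alpha$ and $\gamma$. The corresponding pair $(\lambda_t,\psi_t)$ has the required property.

2. If $u_1=tu_0$, then $u_0\ne0$. Apply the induction hypothesis to $c_0$ and $c_0'$ with the same targets. Since $\lambda(u_1)=t\lambda(u_0)=\tau$, the corresponding pair $(\lambda_*,\psi_*)$ has the required property.

This proves the claim.

Let $G:=K\times\mathbb Z_p\times K^4$, and view the pairs for $n=4$ as maps $K^{16}\to G$. For any $c\ne c'$, their differences cover all elements of $G$ with non-zero first coordinate. The remaining elements are covered by the differences of the $16pq^4$ maps
$$c\mapsto\big(0,\ \beta\iota(c_i),\ c_iy\big),\qquad i\in[16],\ \beta\in\mathbb Z_p,\ y\in K^4,$$
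where $c_i$ now denotes the $i$-th coordinate of $c$. Indeed, it suffices to fix an index $i$ with $c_i\ne c_i'$ and vary $\beta$ and $y$.

In total, we have $k$ maps $\varphi_1,\dots,\varphi_k\colon K^{16}\to G$. On the vertex set $[k]\times G$, define the hyperedges
$$e(c,g):=\{(\rho,\varphi_\rho(c)+g)\mid\rho\in[k]\},\qquad c\in K^{16},\ g\in G.$$
For fixed $c$, they form a matching of size $|G|=pq^5$. For $c\ne c'$, some $\rho$ satisfies $\varphi_\rho(c)-\varphi_\rho(c')=g'-g$, so $e(c,g)$ and $e(c',g')$ intersect. These two properties also imply that all the hyperedges are distinct.

Finally, the bound on $k$ follows from $(q-1)(q+1)^4\le q^2(q+1)^3\le q^5+7q^4$. $\square$

**Corollary A.1.** *For every sufficiently large $k$, there exists a $k$-partite $k$-uniform $(s,T)$-system with $s=k-O(k^{0.86})$ and $T\ge s^{2.24}$.*

*Proof.* Given a large integer $s$, let $q$ be a power of two in $[s^{0.14},2s^{0.14})$. Let $p$ be the least prime that is at least $s/q^5=\Theta(s^{0.3})$, and note that $p\ge q$.

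By [2], the least prime that is at least $z$ is $z+O(z^{0.525})$. Since $0.3\cdot0.475>0.14$, we get $s\le pq^5\le s+O(s^{0.86})$. Thus, Lemma A.1 gives a system of $q^{16}\ge s^{2.24}$ matchings of size at least $s$, with rank at most $s+Cs^{0.86}$ for an absolute constant $C$.

Apply this with $s:=\lfloor k-Ck^{0.86}\rfloor$, so that the rank is at most $k$. Delete hyperedges until every matching has size $s$, and pad each hyperedge with private vertices in new parts until it has size $k$. $\square$

## B Technical statement used in Section 3

The following proof is a shortened version of the sampling and coloring argument of [5].

**Lemma B.1** ([5]). *For every instance $a$ of $k$-CS-PIP, $P_I(a)$ admits a $\frac1{2k+o(k)}$-balanced CRS, where the error term depends only on $k$.*

*Proof.* Call an item $j$ *big* in the constraint $i$ if $a_{ij}>\frac12$. For $x\in P_I(a)$, the big items of each constraint have total $x$-mass at most $1$.

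Let $\alpha:=k^{1/3}$ and $d:=\lceil\alpha+\alpha^{2/3}\rceil$. Obtain $R_0$ from $R(x)$ by keeping each item independently with probability $\alpha/k$. For distinct $j,j'\in R_0$, draw an arc from $j$ to $j'$ if $j'$ is big in some constraint $i$ with $a_{ij}>0$. Discard $j\in R_0$ in either of the following two cases. All probabilities below are conditioned on $j\in R_0$.

1. The out-degree of $j$ exceeds $d$. The out-degree is a sum of independent indicators with mean at most $\alpha$. By Chebyshev's inequality, this case has probability at most $\alpha^{-1/3}$.

2. For some constraint $i$ with $0<a_{ij}\le\frac12$, the other items of $R_0$ with sizes in $[a_{ij},\frac12]$ have total size $z>1-a_{ij}$. There must be at least two such items, so $z\ge2a_{ij}$, and hence $z>\frac23$. The sum of the products of their sizes over unordered pairs is then at least $\frac12(z^2-\frac z2)\ge\frac1{18}$. This sum has expectation at most $\frac12(\alpha/k)^2$. By Markov's inequality and a union bound over the constraints of $j$, this case has probability at most $9\alpha^2/k$.

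The remaining directed graph has out-degree at most $d$. Its undirected version is therefore $2d$-degenerate and has a proper coloring with $2d+1$ colors. Return a uniformly random color class.

The returned set is feasible. If it contains an item that is big in the constraint $i$, then it contains no other item of positive size there. Otherwise, its smallest item of positive size in $i$, if there is one, was not discarded in case 2, so the load is at most $1$.

Each item $j$ is returned with probability at least
$$x_j\cdot\frac\alpha k\cdot\frac{1-\alpha^{-1/3}-9\alpha^2/k}{2d+1}=\frac{x_j}{2k+o(k)}.\qquad\square$$
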